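# Certifying Decisions via Confidence Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify that a classifier's confidence scores change little under attack. It does not certify that decisions based on those scores are good. Without an adversary, the vector of class probabilities is sufficient for every decision. We determine how far this remains true with one. We compare a user who acts on the scores under attacks of radius $R$ with the best rule for that user's loss at radius $\lambda R$. For $k$ classes, any norm, any distribution and any $\lambda>2$, we construct one confidence function that is within a factor $k+1$ of the best rule for every loss. The factor must be $\Omega(k)$ for every fixed $\lambda$, and for $\lambda<2$ no report of polynomial length guarantees any polynomial factor. To lose only a small additive error, a report needs $\exp(\Omega(k/\lambda^2))/k$ bits, however it is decoded. Near $\lambda=\sqrt k$, where this bound becomes polynomial, a single score vector drawn from a Gaussian-smoothed classifier suffices and stays calibrated under every attack. Acting directly on deterministic scores, including averaged ones, requires $\lambda=\Omega(k)$.

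## 1 Introduction

Randomized smoothing [2, 3] certifies that a small perturbation cannot change a classifier's label. Kumar, Levine, Feizi and Goldstein [1] extended it from labels to confidence scores, because scores drive decisions such as treating a patient or calling in an expert. They also pointed out a gap. Their certificate shows that the scores are stable, and stable scores can still be miscalibrated.

Without an adversary, there is a precise reason to report scores. Whatever the user's loss, the best action minimizes the expected loss under the posterior class probabilities. The classifier need not know the user, and the user need not see the input. For two classes, a version of this fact survives adversarial attack [4, 5]. For more classes, optimal robust rules are known one loss at a time [7, 8]. This leaves the question of whether a confidence vector, or any other short report, can serve all losses together.

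In this work, we answer that question. We attack the user at radius $R$ and compare against the best rule for that user's loss at radius $\lambda R$. We call $\lambda$ the *slack*. There are three thresholds, shown here for a small fixed error $\epsilon$.

| Goal, for all losses at once | Sufficient slack | Necessary slack |
|---|---|---|
| Risk within a factor $\mathrm{poly}(k)$ | any $\lambda>2$ (Theorem 1) | $2$ (Theorem 4) |
| Risk within $+\epsilon$ | $O(\sqrt k\log k)$ (Theorem 2) | $\Omega(\sqrt{k/\log k})$ (Theorem 5) |
| Risk within $+\epsilon$, acting directly on deterministic scores | $O(k\log k)$ (Theorem 2) | $\Omega(k)$ (Theorem 7) |

The upper bounds hold for every norm, dimension and distribution, and the user simply treats the scores as probabilities. The lower bounds are for a worst-case norm. In the first two rows they apply to every report of polynomial length and every way of decoding it. At these two thresholds, therefore, a plain confidence vector matches any polynomial-size representation, up to the logarithms shown.

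**Related work:** Huber and Strassen [4] showed that one statistic gives minimax tests at all thresholds between two hypotheses described by capacities. Frank and Niles-Weed [5] showed that one function yields adversarially optimal binary classifiers for a broad class of margin losses. The survey [6] discusses why such exact results are confined to two hypotheses. Multiclass duality for a fixed loss is developed in [7, 8]. The works [9, 10] bound the calibration error of a given model under attack, and [16] studies robust representations for downstream classification. Predictors that serve many losses without an adversary are called omnipredictors [11]. Comparison at a larger radius appears in [14], and a factor of two in the radius appears in [15].

Our main contributions are Theorem 1 and the lower bounds. Theorem 2 combines known ideas: the potential argument of multicalibration [12], noise added to Lipschitz features [3], noise used to make forecasts safe for decisions [13], and a transform and decoder like those in [8]. Other proofs borrow balanced loads [17], the indexing argument from communication complexity [18], homology covers [19], and a volume argument in the spirit of [20].

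## 2 Background and Notation

Let $(X,Y)$ have a distribution $\mathcal D$ on $\mathbb R^d\times[k]$, and fix a norm on $\mathbb R^d$. An *attack* of radius $R$ replaces $X$ by $X'$ with $\|X'-X\|\le R$. It may depend on $(X,Y)$ and on the model, but not on the model's random coins.

A *task* is a finite ordered set of actions with a loss $L(a,y)\in[0,1]$. A *rule* $g$ is a Borel map from inputs to distributions over actions, and $L(g(x),y)$ denotes its expected loss. Define
$$\mathrm{Risk}_R(g,L)=\mathbb E\sup_{\|x'-X\|\le R}L(g(x'),Y),\qquad \mathrm{OPT}_R(L)=\inf_g\mathrm{Risk}_R(g,L).$$
The supremum is universally measurable [5].

A *confidence function* $P$ maps each input to a probability vector $p$ on $[k]$, possibly at random. A user takes $p$ *at face value* by choosing the first action that minimizes $\sum_y p_yL(a,y)$. We write $\mathrm{Risk}_R(P,L)$ for the risk of this rule. The *calibration error* under an attack is $\mathbb E\|\mathbb E[e_Y\mid p]-p\|_1$, where $p=P(X')$ and $e_y$ is a standard basis vector.

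Given a base classifier $h$ and noise $\delta\sim\mathcal N(0,\sigma^2I)$, a single draw $h(x+\delta)$ is a randomized confidence function. The average $\mathbb E[h(x+\delta)]$ certified in [1] is a deterministic one.

More generally, a *$B$-bit report* is a randomized map $M$ from inputs to $\{0,1\}^B$. It may use a random seed $\zeta$ shared with the user. We write $\mathrm{Risk}_R(M,L)$ for the infimum of the risk over rules that see only $M(x')$ and $\zeta$. Confidence functions and reports may depend on $\mathcal D$ and $R$, but not on the task.

## 3 Certifying Decisions

To see the difficulty, consider a point of class $0$ surrounded by many clusters at distance $2R$. The point is heavier than any one cluster and lighter than all of them together. A user whose loss puts it in conflict with one cluster should protect it. A user whose loss puts it in conflict with all the clusters should give it up. The scores at a midpoint cannot give both pieces of advice.

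At radius $2R$ the situation changes, because the adversary can bring all the clusters to the point itself. Below, we first show that this change is always enough. We then use Gaussian smoothing to remove the multiplicative loss at a larger slack.

### 3.1 A confidence function for twice the radius

**Theorem 1.** *Let $\lambda>2$, or let $\lambda=2$ and $\mathcal D$ have finite support. Suppose that at most $\kappa\le k$ classes have positive probability in any one ball of radius $\lambda R$. Then there is a deterministic confidence function $P$ such that, for every task $L$,*
$$\mathrm{Risk}_R(P,L)\le(\kappa+1)\,\mathrm{OPT}_{\lambda R}(L).$$

One can always take $\kappa=k$. The factor is smaller when only a few classes meet at any place. Since the guarantee is multiplicative, it applies to nonnegative losses of any scale. We prove it in section 3.3.

### 3.2 A calibrated confidence function using Gaussian smoothing

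**Theorem 2.** *Let $\epsilon\in(0,1)$ and $\lambda=26\sqrt k\ln k/\epsilon^3$. There are a Lipschitz feature map $\phi$ with at most $8k\ln k/\epsilon^2$ coordinates, a base classifier $h$ and a noise level $\sigma$ such that $P(x)=h(\phi(x)+\delta)$ has calibration error at most $\epsilon$ under every attack of radius $R$. Moreover, for every task $L$,*
$$\mathrm{Risk}_R(P,L)\le \mathrm{OPT}_{\lambda R}(L)+\epsilon .$$
*For $\lambda=256\,k\ln k/\epsilon^4$, a deterministic confidence function has both properties.*

The proof is in appendix A. Since $\phi$ is Lipschitz, the per-input certificates of [1] apply to $h$ in feature space. Rounding $P$ to within $\epsilon$ in $\ell_1$ gives a report of $O(k\log(k/\epsilon))$ bits and adds at most $\epsilon$ to the risk bound.

### 3.3 Proof of Theorem 1

Put $\tau=(\lambda-2)R/3$ and $\rho=R+\tau$, so that $2\rho+\tau=\lambda R$. Round $X$ to a lattice point within distance $\tau$. When $\lambda=2$, no rounding is needed. Let $V$ be the set of labelled points $s=(x_s,y_s)$ that now have positive probability $w(s)$. For $j\ne y_s$, define the finite set
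$$N_j(s)=\{t\in V: y_t=j,\ \|x_t-x_s\|\le2\rho\}.$$

A *routing* is a matrix $K$ whose row $K(s,\cdot)$ restricts to a probability vector on each nonempty $N_j(s)$ and is zero elsewhere. Its row sums are at most $\kappa-1$. We need a routing in which each point sends its mass to its least loaded neighbors, where the load is the one the routing itself produces.

**Lemma 3.** *There are a routing $K$ and a vector $m\ge w$ such that, with the load defined by $z(t)=m(t)/w(t)$:*

1. *$mK\le\kappa m$;*
2. *$K(s,t)>0$ only if $t$ minimizes $z$ over $N_{y_t}(s)$.*

*Proof.* The routings form a countable product of finite-dimensional simplices, which is compact and convex. For a routing $K$, let
$$m_K=\sum_{i\ge0}\kappa^{-i}wK^i .$$
The $i$th term has total mass at most $(1-1/\kappa)^i$, and each of its coordinates is a polynomial in finitely many entries of $K$. Hence each $m_K(t)$ is continuous in $K$. Also $m_K=w+m_KK/\kappa$, which gives property 1.

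Map $K$ to the set of routings that satisfy property 2 for the load $m_K/w$. This map has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem [21] states that such a map on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. A fixed point has both properties. ∎

Define
$$q_j(x)=\max\{1/z(t): y_t=j,\ \|x_t-x\|\le\rho\},$$
with $\max\emptyset=0$. Let $P(x)$ be $q(x)$ normalized to sum to one, or the uniform vector if $q(x)=0$.

Fix a task $L$ and any rule $g$. Put $u(t)=\sup_{\|x-x_t\|\le2\rho}L(g(x),y_t)$. Since $2\rho+\tau=\lambda R$,
$$\sum_t w(t)u(t)\le \mathrm{Risk}_{\lambda R}(g,L).$$

Take $s\in V$ with label $y$, and any $x$ within $\rho$ of $x_s$. Let $a$ be the face-value action at $x$. We compare it with what $g$ does *at the data point* $x_s$. Since losses are nonnegative,
$$L(a,y)\le\sum_j\frac{q_j(x)}{q_y(x)}L(a,j)\le\sum_j\frac{q_j(x)}{q_y(x)}L(g(x_s),j).\tag{1}$$

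The term $j=y$ on the right is at most $u(s)$, and $q_y(x)\ge1/z(s)$. For $j\ne y$, every point that enters the definition of $q_j(x)$ lies in $N_j(s)$. Every $t\in N_j(s)$ also has $L(g(x_s),j)\le u(t)$. By property 2,
$$q_j(x)L(g(x_s),j)\le\sum_{t\in N_j(s)}K(s,t)\frac{u(t)}{z(t)} .$$
Therefore,
$$L(a,y)\le u(s)+z(s)\sum_tK(s,t)\frac{u(t)}{z(t)}.$$

The right side does not depend on $x$. Every attack on a point that rounds to $x_s$ stays within $\rho$ of $x_s$. Multiplying by $w(s)$, summing over $s$ and using property 1,
$$\mathrm{Risk}_R(P,L)\le\sum_s w(s)u(s)+\sum_t(mK)(t)\frac{u(t)}{z(t)}\le(1+\kappa)\sum_t w(t)u(t).$$
Taking the infimum over $g$ completes the proof. ∎

**Finite precision.** The same calculation with $u\equiv1$ gives $\mathbb E\sup_{x'}1/P_Y(x')\le k+1$. Set the scores below $2^{-k}/(k+1)$ to zero and round the others down to powers of two. By Markov's inequality, the true label can be zeroed with probability at most $2^{-k}$. Otherwise the ratios in (1) at most double. So $O(k\log k)$ bits give risk at most $2(k+1)\mathrm{OPT}_{\lambda R}(L)+2^{-k}$.

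**Computing the confidence function.** For the empirical distribution of $n$ points, $O(\kappa\log(\kappa n))$ convex quadratic programs give the factor $\kappa+2$. For a positive vector $m$, let $F(m)=mK$, where the routing $K$ minimizes $\sum_t(mK)(t)^2/w(t)$. This routing uses only neighbors that minimize $F(m)/w$.

The map $F$ is monotone. Indeed, let $m\le m'$ and $U=\{t:F(m)(t)>F(m')(t)\}$. A pair $(s,j)$ that sends any mass into $U$ under $m$ sends all its mass into $U$ under $m'$. So $U$ receives at least as much under $m'$, which forces $U=\emptyset$.

The iterates $m_0=w$, $m_{i+1}=w+F(m_i)/\kappa$ therefore increase. The total mass of $F(m)$ is linear in $m$ with coefficients at most $\kappa-1$, so $\|m_{i+1}-m_i\|_1\le(1-1/\kappa)^{i+1}$. At $i=\lceil\kappa\ln(\kappa n)\rceil$ we have $m_{i+1}\le(1+1/\kappa)m_i$. Then $m_{i+1}$ and the last routing satisfy Lemma 3 with $\kappa+1$ in property 1.

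## 4 Longer reports

One might hope to do better by reporting more than a probability vector, such as certified intervals, score histograms or learned features. We show that no report of polynomial length moves either threshold. From here on, $k$ is a sufficiently large multiple of $16$, and $c>0$ denotes a small absolute constant.

**Theorem 4.** *Fix $1\le\lambda<2$ and let $R=1$.*

*(a) For the $\ell_1$ norm, there is a distribution on which every report $M$ of at most $2^{c\sqrt k}$ bits has a task $L$ with*
$$\mathrm{Risk}_R(M,L)\ge\frac1{3k}\qquad\text{and}\qquad\mathrm{OPT}_{\lambda R}(L)\le2^{-c\sqrt k}.$$

*(b) For each of $\ell_1,\ell_2,\ell_\infty$, there is a distribution on which every confidence function $P$ has a task $L$ with $\mathrm{Risk}_R(P,L)>e^{c_\lambda k}\,\mathrm{OPT}_{\lambda R}(L)$. Here $c_\lambda>0$ depends only on $\lambda$.*

The proof is in appendix B. Both distributions have finite support, so Theorem 1 applies to them at $\lambda=2$.

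**Theorem 5.** *Let $\lambda,B\ge1$ satisfy $\lambda^2\ln(kB)\le ck$. For the $\ell_\infty$ norm, there are a distribution and a radius $R$ such that every $B$-bit report $M$ has a task $L$ with*
$$\mathrm{Risk}_R(M,L)\ge\mathrm{OPT}_{\lambda R}(L)+c.$$
*If $\lambda^2\ln k\le ck$, the same holds for every confidence function.*

Without an adversary, $O(k\log k)$ bits suffice for any fixed additive error. With one, exponentially many bits are needed at every constant slack. The reason is that a user must learn whether their own task is safe to attempt at the current input, and exponentially many tasks can be safe or unsafe independently.

### 4.1 Proof of Theorem 5

Let $n=k/2$, and index the labels by $(y,b)\in[n]\times\{\pm1\}$. Fix a small absolute constant $\theta>0$, and put
$$\gamma=\theta^{3/2},\qquad\mu=\frac1{16\lambda},\qquad R=4\theta\mu,\qquad N=\Big\lfloor \frac{e^{n\mu^2/8}}{2n}\Big\rfloor .$$
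Thus $\lambda R=\theta/4$. For small enough $c$, the hypothesis gives $B\le\theta^4N$.

**The distribution.** For $i\le N$, let
$$D_i=\begin{pmatrix}0&U_i\\U_i^{T}&0\end{pmatrix},$$
where the $U_i$ are independent uniformly random orthogonal matrices of size $n/2$. Each $D_i$ is symmetric, has zero diagonal and satisfies $D_i^2=I$.

Every nonzero entry of $D_i$, or of $D_jD_i$ with $j\ne i$, is distributed as a coordinate of a random unit vector in $\mathbb R^{n/2}$. It exceeds $\mu$ in absolute value with probability at most $2e^{-n\mu^2/4}$. By a union bound, we can fix the matrices so that none of these entries does.

Draw $(y,b)$ and $w\in\{0,1\}^N$ independently and uniformly, and draw $z\sim\mathcal N(b\theta e_y,I_n)$. The input is
$$x(w,z)=\big(w,\ w_1(I+D_1)z,\ \dots,\ w_N(I+D_N)z\big).$$

**The tasks.** Let
$$A_i=\{a\in[-1,1]^n:\|(I-D_i)a\|_2\le\gamma\sqrt n\}.$$
This is a symmetric convex body. The actions of task $i$ form a $1/2$-net of $A_i$ in its own norm. There are at most $5^n$ of them, and their convex hull contains $A_i/2$. The loss is $(1-ba_y)/2$. We identify a distribution over actions with its mean $a$, and call $\mathbb E[ba_y]$ its *advantage*.

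**A good rule at radius $\lambda R$.** The rule recovers $w_i$ by rounding, and outputs $0$ if $w_i=0$. Otherwise it reads the $i$th block $u'$, which is within $\theta/4$ of $u=(I+D_i)z$ in $\ell_\infty$. Let $\psi(t)$ be $\sqrt\theta\,t$ clipped to $[-1,1]$, applied coordinatewise. The rule outputs $\psi(u')/2$ if $\psi(u')\in A_i$, and $0$ if not.

Given the label, each coordinate of $u$ is Gaussian with variance $2$ and mean at most $\theta$ in absolute value. Hence $\mathbb E\|\psi(u)-\sqrt\theta u\|_2^2\le ne^{-\Omega(1/\theta)}$. By Markov's inequality, $\|\psi(u)-\sqrt\theta u\|_2\le\gamma\sqrt n/4$ except with probability $\theta^2$. When this holds, every $u'$ satisfies $\|\psi(u')-\sqrt\theta u\|_2\le\gamma\sqrt n/2$. Since $(I-D_i)u=0$, it follows that $\psi(u')\in A_i$.

Now $bu_y\sim\mathcal N(\theta,2)$, and $\psi$ is odd and nondecreasing. For small $\theta$, the worst-case advantage is therefore at least
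$$\tfrac14\,\mathbb E\,\psi(bu_y-\theta/4)-\theta^2\ \ge\ \gamma/6-\theta^2\ \ge\ \gamma/8 .\tag{2}$$

**An attack at radius $R$.** Against task $i$, do nothing if $w_i=1$. If $w_i=0$, replace $z$ by $z-2b\theta D_ie_y$. Block $i$ stays zero, and every other coordinate moves by at most $4\theta\mu=R$. After the attack, $z$ has mean $b\theta Je_y$, where
$$J=(I-D_i)+(2w_i-1)D_i .$$

Let $\mathbb E_0$ refer to the experiment in which $w$ is uniform, $z\sim\mathcal N(0,I_n)$ is independent of it, and $M=M(x(w,z))$. This experiment does not depend on $i$. By a Gaussian change of measure, a decoder $a=a(M,\zeta)\in A_i$ has advantage
$$\frac1n\sum_y\mathbb E_0\Big[a_y\,e^{-v/2}\sinh\big(\theta(Jz)_y\big)\Big],\qquad v=\theta^2\|Je_y\|_2^2\le5\theta^2 .$$
Given $w$, the mean squared difference between $e^{-v/2}\sinh(\theta(Jz)_y)$ and $\theta(Jz)_y$ is $\sinh v-v=O(\theta^6)$. So the advantage is at most
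$$\frac\theta n\mathbb E_0\langle(I-D_i)a,z\rangle+\frac\theta n\mathbb E_0\big[(2w_i-1)\langle a,D_iz\rangle\big]+O(\theta^3).$$

The first term is at most $\theta\gamma$, because $a\in A_i$. Put $r_i=\mathbb E_0[2w_i-1\mid M,z,\zeta]$. By Cauchy–Schwarz, the second term is at most $\theta(\mathbb E_0r_i^2)^{1/2}$. Pinsker's inequality and the independence of the bits $w_i$ give
$$\sum_i\mathbb E_0r_i^2\le2\sum_iI(w_i;M\mid z,\zeta)\le2B\ln2 .$$
Since $B\le\theta^4N$, there is an $i$ for which every decoder has advantage at most $\theta\gamma+O(\theta^3)\le\gamma/16$. Comparing with (2), the two risks differ by at least $\gamma/32$.

Finally, consider a confidence function. Its face-value actions for all $N$ tasks are determined by the position of $p$ relative to $H\le25^nN$ hyperplanes in $\mathbb R^k$. There are at most $(2H+1)^k$ sign patterns. For these tasks it is therefore a report of $O(k^2)$ bits, and the first statement applies after reducing $c$. ∎

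## 5 Limits of acting at face value

### 5.1 Can the factor $k$ be improved?

It cannot at any fixed slack, even with randomized scores.

**Theorem 6.** *Let $1\le\lambda\le c\sqrt{k/\ln k}$. For the $\ell_\infty$ norm on $\mathbb R^{k/2}$, there are a distribution and a radius $R$ such that every confidence function $P$ has a task $L$ with*
$$\mathrm{Risk}_R(P,L)>\frac{ck}{\lambda}\,\mathrm{OPT}_{\lambda R}(L).$$

In the proof (appendix C), the user must rule out one pair of labels, which costs only $O(1/k)$ if done blindly. A small side cost ties this choice to all the other scores. The adversary nudges those scores until the user rules out the true label.

### 5.2 Can the scores be averaged?

Theorem 2 reports one draw from the smoothed classifier. Replacing the draw by its mean, or by any deterministic vector, raises the required slack from about $\sqrt k$ to about $k$.

**Theorem 7.** *Let $1\le\lambda\le ck$. For the $\ell_\infty$ norm on $\mathbb R^{k/2}$, there are a distribution and a radius $R$ such that every deterministic confidence function $P$ has a task $L$ with*
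$$\mathrm{Risk}_R(P,L)\ge\mathrm{OPT}_{\lambda R}(L)+c.$$

The proof is in appendix D. Kumar et al. [1] found that the distribution of the scores gives a better certificate than their mean. Theorems 2 and 7 show that it can also give polynomially more robust decisions.

## 6 Conclusion

We identified the slack at which a confidence vector supports all robust decisions. It is $2$ for a polynomial factor in risk and about $\sqrt k$ for a small additive error. No report of polynomial length does substantially better over all norms.

Several questions remain. The additive thresholds are determined only up to logarithmic factors, and we have not determined them for $\ell_2$. For $2<\lambda\ll\sqrt{k/\log k}$, our bounds place the best face-value factor between $\Omega(k/\lambda)$ and $k+1$. We also do not know whether the number of bits in Theorem 5 is tight.

## 7 Broader Impact

These guarantees concern a known distribution, in the same way that the Bayes classifier does. They do not show that a particular trained network is calibrated, or that our confidence functions can be learned from few samples. The lower bounds use constructed distributions, of very high dimension in Theorems 4 and 5. They show that shared scores cannot be assumed safe for every downstream use, but not how often failures occur on natural data.

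## References

[1] A. Kumar, A. Levine, S. Feizi, T. Goldstein. Certifying confidence via randomized smoothing. NeurIPS, 2020.

[2] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[3] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

[4] P. Huber, V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. Annals of Statistics, 1973.

[5] N. Frank, J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. arXiv:2206.09098.

[6] M. Fauß, A. Zoubir, H. V. Poor. Minimax robust detection: classic results and recent advances. arXiv:2105.09836.

[7] N. García Trillos, M. Jacobs, J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. arXiv:2204.12676.

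[8] C. A. García Trillos, N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969.

[9] C. Emde, F. Pinto, T. Lukasiewicz, P. Torr, A. Bibi. Towards certification of uncertainty calibration under adversarial attacks. arXiv:2405.13922.

[10] L. Fillioux et al. CalCErt: bin-wise certification of confidence calibration in medical image classification. arXiv:2610.03142.

[11] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

[12] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[13] J. Hartline, Y. Wu, Y. Yang. Smooth calibration and decision making. FORC, 2025.

[14] H. Ashtiani, V. Pathak, R. Urner. Adversarially robust learning with tolerance. ALT, 2023.

[15] F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. ICML, 2022.

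[16] S. Zhu, X. Zhang, D. Evans. Learning adversarially robust representations via worst-case mutual information maximization. arXiv:2002.11798.

[17] B. Hajek. Performance of global load balancing by local adjustment. IEEE Transactions on Information Theory, 1990.

[18] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

[19] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. Geometric and Functional Analysis, 2012.

[20] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding. Preprint, 2022.

[21] I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proceedings of the AMS, 1952.

## A Proof of Theorem 2

Put $\eta=\epsilon/4$, $r=\lambda R$ and $\sigma=\eta/\sqrt{2\ln k}$.

**Features for one task.** Given a task $L$ and a rule $g$, define
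$$v_j(x)=\sup_{x'}\big[L(g(x'),j)-\|x-x'\|/r\big].$$
Each $v_j$ is $1/r$-Lipschitz. Since losses lie in $[0,1]$,
$$L(g(x),j)\le v_j(x)\le\sup_{\|x'-x\|\le r}L(g(x'),j).$$

Given only $W=v(X)+\delta$, choose a distribution $\alpha$ over actions that minimizes $\max_j[L(\alpha,j)-W_j]$. Since $g(X)$ is a candidate, the minimum is at most $\max_j(-\delta_j)$. Hence
$$\mathbb E L(\alpha,Y)\le\mathbb E W_Y+\mathbb E\max_j(-\delta_j)\le\mathrm{Risk}_r(g,L)+\eta .\tag{3}$$

**Few tasks suffice.** Start with an empty list $S$ of noisy feature vectors, and let $h(S)$ be the posterior of $Y$ given $S$. Put $H_L(p)=\min_a\sum_yp_yL(a,y)$.

Suppose some task has $\mathbb EH_L(h(S))>\mathrm{OPT}_r(L)+3\eta$. Choose $g$ within $\eta$ of $\mathrm{OPT}_r(L)$, and append its vector $W$ with fresh noise. By (3), $\mathbb EH_L(h(S,W))\le\mathrm{OPT}_r(L)+2\eta$. The function $H_L$ is $1$-Lipschitz in total variation, so Pinsker's inequality gives
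$$\eta<\mathbb E\,\mathrm{TV}\big(h(S),h(S,W)\big)\le\sqrt{I(Y;W\mid S)/2}.$$
Each step adds more than $2\eta^2$ to $I(Y;S)$, which is at most $\ln k$. The process thus stops after $T\le\ln k/(2\eta^2)$ steps.

Let $\phi$ concatenate the $T$ maps $v$. On clean data, $P(x)=h(\phi(x)+\delta)$ is exactly calibrated. Its face-value risk there is at most $\mathrm{OPT}_r(L)+3\eta$ for every $L$.

**Stability.** If $\|x-x'\|\le R$, then $\|\phi(x)-\phi(x')\|_2\le\sqrt{kT}/\lambda$. The laws of $P(x)$ and $P(x')$ are then within total variation
$$\frac{\sqrt{kT}}{\sqrt{2\pi}\,\lambda\sigma}\le\frac{\sqrt k\ln k}{\sqrt{2\pi}\,\lambda\eta^2}\le\eta .$$
This proves the risk bound. The calibration error is the supremum of $\mathbb E\langle f(p),e_Y-p\rangle$ over functions $f$ with values in $[-1,1]^k$. The integrand lies in $[-2,2]$, so an attack raises its mean by at most $4\eta=\epsilon$.

**The deterministic version.** Instead of adding noise, let $W$ round each $v_j$ up to a grid $\eta(\mathbb Z+U)$. Averaging over $U\in[0,1]$ shows that, for some $U$, the vector $W$ is constant on the $R$-ball around $X$ except with probability $2k/(\lambda\eta)$.

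Any $\alpha$ with $L(\alpha,\cdot)\le W$ satisfies (3), and $g(X)$ is one such choice. The same iteration applies. The final scores are constant on the ball except with probability $2kT/(\lambda\eta)\le\eta$, and both conclusions follow as before. ∎

## B Proof of Theorem 4

For a set $Q$ of labels, the task *rule out one of $Q$* has actions $a\in Q$ and loss $\mathbf 1\{y=a\}$.

### B.1 Part (a)

Let $n$ be the largest multiple of $3$ with $6n^2+2\le k$, and put $r=3n$. We use two labels $+,-$ and $2nr$ *literals* $(i,j,b)\in[n]\times[r]\times\{0,1\}$. Any other labels have probability zero. For $T\in(\{0,1\}^r)^n$, task $T$ is to rule out one of $+$, $-$ and the literals $(i,j,T_{ij})$.

**A graph.** A *table* is a tuple $f=(f_1,\dots,f_n)$ of functions $\{0,1\}^r\to\{0,1\}$. Write $|f(T)|=\sum_if_i(T_i)$. For $S\subset[n]$, let $f^S$ be $f$ with every $f_i$, $i\notin S$, complemented. Our bipartite graph has the following vertices.

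- *Data vertices.* There is one for each literal, with that label and mass $1/(4nr)$. There is also one for each pair $(f,\pm)$, with label $\pm$. These pairs share the remaining mass $1/2$ equally.
- *Meeting vertices.* These are triples $(f,S,t)$ with $|S|=n/3$, $t\in(\{0,1\}^r)^S$ and $f_i(t_i)=0$ for all $i\in S$.

The vertex $(f,S,t)$ is adjacent to $(f,+)$, to $(f^S,-)$, and to every literal $(i,j,b)$ with $i\notin S$ or $b=t_{ij}$.

**Embedding in $\ell_1$.** Let $E$ be the edge set. For $\omega\in\{0,1\}^E$, let $\partial\omega$ indicate the vertices of odd degree in $\omega$. Represent a vertex $v$ by the random point
$$\big(\omega,\ 4(\partial\omega\oplus\mathbf 1_v)\big),\qquad\omega\text{ uniform}.$$
Moving along an edge flips one bit of $\omega$ and leaves the second part unchanged. This is an attack of radius $1$, and $\omega$ remains uniform.

Now take two distinct data points at distance less than $4$. Their second parts agree. So they differ in at most three edges, and every meeting vertex has even degree in this difference. The difference must be a two-edge path through a meeting vertex. For three data points at pairwise distance less than $4$, the two paths from the first point share an edge, and hence share their meeting vertex. Thus, if a ball of radius $\lambda<2$ contains several data points, they all represent neighbors of one meeting vertex.

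**A good rule for task $T$.** Consider the data points within $\lambda$ of the input. If there is at most one, rule out a label that it does not carry. Otherwise, let $(f,S,t)$ be their meeting vertex.

If $T_S\ne t$, some literal of the task is not adjacent to this vertex, and we rule it out. If $T_S=t$, then $|f(T)|+|f^S(T)|=2n/3$. We rule out $+$ if $|f(T)|\le n/3$, and $-$ otherwise. A data vertex can lose only if its own table $f'$ has $|f'(T)|\le n/3$. By Hoeffding's inequality, $\mathrm{OPT}_\lambda\le e^{-n/18}$.

**The report carries little information.** Let $B\le2^n$. Let $\nu_T$ be the uniform distribution on meeting vertices with $t=T_S$, and put $\xi=(f_i(T_i))_{i\notin S}$.

Draw $T$ uniformly and then a vertex from $\nu_T$. Condition on $(S,T_S,f_S,\zeta)$. The remaining tables are uniform, and $T_{S^c}$ is uniform and independent of them and of $M$. For each value of $T_{S^c}$, the $2^r$ strings $(f_i(T_i\oplus s))_{i\notin S}$, $s\in\{0,1\}^r$, are independent. Their mutual informations with $M$ therefore sum to at most $B$. Since $\xi$ is independent of the conditioning, averaging gives a $T$ with
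$$I(\xi;M,\zeta\mid S)\le B2^{-r}\le2^{-2n}\quad\text{under }\nu_T .$$

Fix this $T$. Each value of $\xi$ has probability at least $2^{-n}$. Suppose we change the law of $\xi$ given $S$ arbitrarily, while keeping $S$ uniform and keeping the law of the vertex given $(S,\xi)$. By convexity, the new law of $(M,\zeta)$ has relative entropy at most $2^{-n}$ from the old one. The two laws are then within total variation $2^{-n/2}$.

**The attack.** Each literal of the task moves to a sample from $\nu_T$. A vertex $(f,\pm)$ with $|f(T)|\le2n/3$ picks a uniform set $S$ of $n/3$ indices with $f_i(T_i)=0$. It moves to $(f,S,T_S)$ if its label is $+$, and to $(f^S,S,T_S)$ if its label is $-$. For each sign, mass at least $1/8$ moves, and its destination has a law of the kind just described.

Let $\pi_y$ be the probability that a decoder rules out $y$ under $\nu_T$. Its risk is at least
$$\frac1{4nr}\sum_{\text{literals }y}\pi_y+\frac18\sum_{y=\pm}\big(\pi_y-2^{-n/2}\big)_+\ \ge\ \frac{1-2^{1-n/2}}{4nr}\ \ge\ \frac1{3k}.\qquad∎$$

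### B.2 Part (b)

Use labels $0,\dots,k-1$, and put $t=\lfloor4/(4-\lambda^2)\rfloor$. A uniformly random subset of $[k-1]$ lies in the union of $t$ others with probability $(1-2^{-t-1})^{k-1}$. So there are $N=e^{\Omega_\lambda(k)}$ sets $Q_i\subset[k-1]$, none of which is covered by $t$ others.

Place mass $w=N^{-1/2}$ with label $0$ at the origin. Place a cluster of mass $(1-w)/N$ at each point $2e_i$, with label uniform on $Q_i$. For $\ell_\infty$, use distinct sign vectors in place of the $e_i$.

A ball of radius $\lambda$ contains at most $t$ clusters. In $\ell_1$ and $\ell_\infty$ it contains at most one. In $\ell_2$, a ball containing $m$ clusters has squared radius at least $4(1-1/m)$.

Ruling out one of $Q_i\cup\{0\}$ has $\mathrm{OPT}_\lambda\le1/N$, because we can choose a label of $Q_i$ that is absent from all other clusters in reach. Ruling out one of $\{j,0\}$, with $j$ listed first, has $\mathrm{OPT}_\lambda\le w$.

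Consider the scores $p$ at the midpoint $e_i$. Suppose that for some $i$ we have $p_0<\min_{j\in Q_i}p_j$ with probability at least $1/2$. Moving the origin to $e_i$ then gives risk at least $w/2$ in the first task.

Otherwise, move every cluster to its midpoint. The risks of the tasks $\{j,0\}$ sum to at least $(1-w)/(2k)$, so one of them is at least $1/(4k^2)$. In either case, the risk is at least $\sqrt N/(4k^2)$ times our bound on $\mathrm{OPT}_\lambda$. ∎

## C Proof of Theorem 6

**The distribution.** This and the next proof use one family of distributions, with parameters $\Lambda\ge1$ and $0<\theta\le1/100$. Let $n=k/2$ and $\beta=\theta/\Lambda$, and define a distribution on $\mathbb Z$ by
$$\pi(z)=\tanh(\beta/2)\,e^{-\beta|z|}.$$
Draw $J\in[n]$ uniformly. Draw the coordinates of $X$ independently from $\pi$, with $X_J$ conditioned on $|X_J|>\Lambda$. The label is $Y=(J,\operatorname{sign}X_J)$.

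Given $X=x$, the label is uniform on
$$\mathcal Y(x)=\{(j,\operatorname{sign}x_j):|x_j|>\Lambda\}.$$
We have $\pi([-\Lambda,\Lambda])\le3\theta/2$. So $|\mathcal Y(X)|\ge(1-2\theta)n$ both in expectation and with probability $1-o(1)$ as $k\to\infty$.

In this proof, take $\theta=1/100$, $R=1$ and $\Lambda=\lambda$.

**Forced zeros.** For $y=(j,b)$, write $\bar y=(j,-b)$. For $t\in(0,1]$, consider the task whose first action has loss vector $te_y$ and whose second has loss vector $e_{\bar y}$. Reading the sign of coordinate $j$ gives $\mathrm{OPT}_\lambda=0$.

If $P$ has positive risk on any such task, we are done. Otherwise, for every $x\in\mathbb Z^n$ and $y\in\mathcal Y(x)$, the scores at $x$ satisfy $p_{\bar y}<tp_y$ almost surely. Letting $t\to0$ gives
$$p_{\bar y}=0<p_y.\tag{4}$$

**A random task.** Draw independent uniform signs $s_{ij}$, and let $W_i=\{(j,-s_{ij}):j\in[n]\}$. Put $\rho=\tanh\beta$ and $\eta=6/(\rho n)\le1$. The actions are pairs $(i,S)$ with $S\subset W_i$ and $|S|=7n/8$. The loss on $y=(j,b)$ is
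$$\tfrac12\big(\mathbf 1\{j=i\}+\eta\mathbf 1\{y\in S\}\big).$$
Any constant action gives $\mathrm{OPT}_\lambda\le(1/n+\eta)/2=O(\lambda/k)$.

Let $N_i(t)$ count the labels of $W_i$ with score above $t$. The sum of the $7n/8$ smallest scores in $W_i$ is
$$C_i=\int_0^\infty(N_i(t)-n/8)_+\,dt.$$
At face value, the user chooses $i$ to minimize $p_{(i,+)}+p_{(i,-)}+\eta C_i$.

**The attack.** Set $X'_j=X_j+s_{Jj}$ for $j\ne J$, and $X'_J=X_J$. Averaged over the signs, a shifted coordinate has law $\pi(z)\cosh\beta$ at every $z\ne0$. Hence, given $X'$ and $p=P(X')$, the label is still uniform on $\mathcal Y(X')$. Also $|\mathcal Y(X')|\ge(1-2\theta)n$ with probability $1-o(1)$, and we condition on this event.

Given $(X',p,J)$, the signs remain independent. For $j\ne J$, Bayes' rule gives $\mathbb E s_{Jj}=\rho\operatorname{sign}X'_j$. All other signs are uniform.

Let $G(t)$ count all labels with score above $t\ge0$. By (4), at most $4\theta n$ of them lie outside $\mathcal Y(X')$. Conditionally on $(X',p,J)$, we therefore have
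$$\mathbb EN_i(t)=\frac{G(t)}2\quad(i\ne J),\qquad\mathbb EN_J(t)\le\frac{G(t)}2-\frac\rho2\big(G(t)-8\theta n-1\big).$$

The scores have at most $2n+1$ distinct superlevel sets. By Hoeffding's inequality, with probability $1-o(1)$ all the counts $N_i(t)$ are within $\Delta=\sqrt{2n\ln n}$ of their means. The assumption on $\lambda$ gives $2\Delta+1\le\theta\rho n$. So, for all $t\ge0$ and $i\ne J$,
$$N_i(t)-N_J(t)\ge\frac\rho2\big(G(t)-n/10\big).$$
It follows that the integrand of $C_i$ is at least that of $C_J$ everywhere, since the latter vanishes when $G(t)<n/10$.

Let $\tau$ be the $(n/2)$th largest score, which is positive by (4). For $t<\tau$ we have $G(t)\ge n/2$. Both $N_i(t)-N_J(t)$ and $N_i(t)-n/8$ are then at least $\rho n/5$. Thus
$$\eta(C_i-C_J)\ge\eta\tau\rho n/5>\tau.$$

Fewer than $n/2$ labels have score above $\tau$. So with probability at least $0.45$, we have $p_{(J,+)}+p_{(J,-)}=p_Y\le\tau$. In that case the user chooses $i=J$ and loses at least $1/2$. Some fixed choice of signs therefore gives risk at least $1/5$, while $\mathrm{OPT}_\lambda=O(\lambda/k)$. ∎

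## D Proof of Theorem 7

Put $\alpha=1/100$, $\gamma=\alpha/6400$ and $\theta=\gamma^2$. Use the distribution of appendix C with $R=2$ and $\Lambda=2\lambda$. Let $s(x)$ be the sign vector of $x$, with zeros counted as positive. Let $\bar p(x)$ be uniform on the $n$ labels $(j,s_j(x))$.

**The scores must be accurate.** Consider the task whose actions are label sets $S$, with loss
$$\tfrac13\big(\mathbf 1\{y\notin S\}+(1-\gamma)|S|/n\big).$$
Reading all the signs gives $\mathrm{OPT}_{\lambda R}\le(1-\gamma)/3$. We may assume that the risk of $P$ is at most $(1-\gamma)/3+\theta$, since otherwise we are done.

On a clean input, three times the conditional loss is at least $(1-\gamma)|\mathcal Y|/n+\gamma|\mathcal Y\setminus S|/n$. Hence $\mathbb E|\mathcal Y\setminus S|\le5\gamma n$. Every label in the face-value set $S$ has score at least $(1-\gamma)/n$, so
$$\mathbb E\|P(X)-\bar p(X)\|_1\le2\,\mathbb E\Big[1-(1-\gamma)\frac{|\mathcal Y\cap S|}n\Big]\le16\gamma .$$

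Call $x\in\mathbb Z^n$ *good* if $\|P(x)-\bar p(x)\|_1\le\alpha/4$ and $|\mathcal Y(x)|\ge(1-2\theta)n$. By Markov's inequality, $X$ is good with probability at least $0.99-o(1)$.

**A coding task.** The actions form a maximal set of vectors $a\in\{\pm1\}^n$ with pairwise inner products at most $\alpha n$. The loss on $(j,b)$ is $\mathbf 1\{a_j\ne b\}$. A constant action has risk $1/2$ at every radius.

Let $a(x)$ be the face-value action. By maximality, some action has inner product above $\alpha n$ with $s(x)$. For good $x$, it follows that $\langle a(x),s(x)\rangle\ge\alpha n/2$. A good $x$ has at most $2\theta n$ zero coordinates, so
$$\|x-a(x)\|_1\le\|x\|_1-\alpha n/2+4\theta n\le\|x\|_1-\alpha n/4 .$$
The map $x\mapsto x-a(x)$ thus multiplies the $\pi^{\otimes n}$-mass of each good point by at least $e^{\beta\alpha n/4}$.

Let $E$ be the set of good points whose $R$-ball contains at most $100$ values of $a(\cdot)$. Points with the same image are within distance $2$ of each other and have distinct actions. So the map is at most $100$-to-one on $E$, and
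$$\pi^{\otimes n}(E)\le100e^{-\beta\alpha n/4}.$$
The law of $X$ is at most $2\pi^{\otimes n}$. For $\lambda\le ck$, we get $\mathbb P(X\in E)\le0.01$.

With probability at least $0.97$, then, $X$ is good and the adversary can reach $100$ distinct actions. Their mean has squared norm at most $n/100+\alpha n$, so they all agree on at most $0.02n$ coordinates. Given $X$, the index $J$ is one of these with probability at most $0.03$. In every other case, some reachable action has loss $1$. The risk is therefore at least $0.9$, while $\mathrm{OPT}_{\lambda R}\le1/2$. ∎
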